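# Faster exact separation of extended cover and weight inequalities for 0-1 knapsack polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a 0-1 knapsack constraint with $n$ items, capacity $b$, largest weight $W$ and $d$ distinct weights. Kaparis and Letchford separated the *extended cover* inequalities in $O(nb)$ time and the *weight* inequalities in $O((n+W)b)$ time. We give exact deterministic algorithms whose running times do not depend on $b$, provided that the point to be separated satisfies the knapsack constraint. Extended cover inequalities then take $O(n\log n+W^2\log d)$ time. Weight inequalities take $O(n\log n+dW)$ time, or alternatively $O(n+W^{3/2})$ time up to factors polylogarithmic in $n$, $W$ and the reciprocal of the smallest positive coordinate of the point. For arbitrary points of the unit cube we obtain $O(n\log n+d\min\{b,dW\})$ and $O(n\log n+db)$ for the two families, respectively.

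**Keywords** Integer programming · Knapsack polytope · Separation · Pseudo-polynomial algorithms

**Mathematics Subject Classification** 90C10 · 90C39 · 90C57

## 1 Introduction

Given positive integer *weights* $a_1,\dots,a_n$ and an integer *capacity* $b$, the associated *0-1 knapsack polytope* is

$$KP(a,b)=\operatorname{conv}\{x\in\{0,1\}^n : a^Tx\le b\}.$$

Two classical families of valid inequalities for it are the *extended cover inequalities* (ECIs) of Balas [4] and the *weight inequalities* (WIs) of Weismantel [17]. To *separate* a family exactly is to decide whether a given $x^*\in[0,1]^n$ violates one of its members, and to output such a member if so.

Let $W$ be the largest weight. Kaparis and Letchford [12, Theorems 1 and 2] separated ECIs in $O(nb)$ time and WIs in $O((n+W)b)$ time. To our knowledge, these are the best general bounds in the literature. As $b$ can be of order $nW$, both are cubic when $n$ and $W$ are comparable.

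Call $x^*$ *feasible* if $a^Tx^*\le b$. This is the case that arises in a cutting-plane algorithm, since any other point is cut off by the knapsack constraint itself. Let $d\le\min\{n,W\}$ be the number of distinct weights, let $x_{\min}$ be the smallest positive coordinate of $x^*$, and put $\ell=1+\lceil\log_2(1/x_{\min})\rceil$. We prove the following bounds, each with an additional $O(n\log n)$ for sorting.

| Family | Bound in [12] | Arbitrary $x^*$ | Feasible $x^*$ |
|---|---|---|---|
| ECIs | $O(nb)$ | $O(d\min\{b,dW\})$ | $O(W^2\log d)$ |
| WIs | $O((n+W)b)$ | $O(db)$ | $O(dW)$ and $O((\ell n+\ell^2W^{3/2})\log W)$ |

The last bound is our main result. For example, suppose that $x^*$ is feasible, $W=\Theta(n)$, $b=\Theta(n^2)$ and $\ell=O(\log n)$. The time then drops from $O(n^3)$ to $O(n^{3/2}\log^3n)$ for WIs, and to $O(n^2\log n)$ for ECIs. All the algorithms except the last return a most violated inequality when a violated one exists.

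The paper is organised as follows:

- Sect. 2 reviews earlier work.
- Sect. 3 gives two exact algorithms for ECIs, and a reduction from the knapsack problem.
- Sect. 4 describes the structure of a most violated WI and derives two exact algorithms from it.
- Sect. 5 lists some open questions.

We write $N=\{1,\dots,n\}$ and assume that $W\le b<\sum_j a_j$ and $x^*\neq0$. The distinct weights are $w_1<\dots<w_d$, with $w_0=0$ and $N_i=\{j: a_j\le w_i\}$. For $A\subseteq N$, let

$$a(A)=\sum_{j\in A}a_j,\qquad x^*(A)=\sum_{j\in A}x^*_j,\qquad m(A)=\sum_{j\in A}a_jx^*_j .$$

The *slack* is $s=b-m(N)$. We write $z^+$ for $\max\{z,0\}$ and $\log z$ for $\max\{1,\log_2z\}$. From Sect. 3 onwards, the point $x^*$ is written simply as $x$.

As in [12], running times count arithmetic operations and comparisons. If the coordinates of $x^*$ have a common denominator polynomial in $n+W$, then $\ell$ and the bit lengths of all operands are $O(\log(n+W))$.

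## 2 Literature review

### 2.1 Extended cover inequalities

A *cover* is a set $C\subseteq N$ with $a(C)>b$. If $\theta$ is the largest weight in $C$, the *extension* of $C$ is $E(C)=C\cup\{j:a_j\ge\theta\}$, and the ECI is

$$\sum_{j\in E(C)}x_j\le|C|-1 .$$

Gabrel and Minoux [8] separated ECIs by solving a sequence of knapsack problems. The $O(nb)$ algorithm of [12] uses a single dynamic program that takes the items in order of weight.

Del Pia et al. [7] proved that separation is NP-complete for both ECIs and WIs, even at feasible points. They also gave polynomial algorithms for extreme points of relaxations with a constant number of constraints. Hojny and Roy [10] studied lifted cover inequalities when $d$ is small.

### 2.2 Weight inequalities

A *pack* is a set $P\subseteq N$ whose *residual capacity* $r=b-a(P)$ is non-negative. Its WI is

$$\sum_{j\in P}a_jx_j+\sum_{j\notin P}(a_j-r)^+x_j\le a(P).$$

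Weismantel [17] solved one equality-constrained knapsack problem for each $r$. Kaparis and Letchford [12] built one table for the items with $a_j\le r$ and another for those with $a_j>r$, and combined them in $O(b)$ time for each $r<W$. In Subsect. 4.2 we keep a shortened form of their second table and replace the first by a threshold rule.

### 2.3 Algorithms for the knapsack problem

Proximity to a greedy solution removes $b$ from the time needed to *optimise* over $KP(a,b)$; see Polak et al. [16]. Bringmann [5] and Jin [11] reached $O(n+W^2)$ up to logarithmic factors. Following the work of Alman and Vassilevska Williams [2], the exponent has been lowered to about $1.834$ for polynomially bounded data; see Zhou [18] and the references there.

These algorithms solve a single knapsack problem. The direct reductions from separation require one such problem for each $\theta$ or each $r$.

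The only algorithmic tool that we import is the following.

**Lemma 1** ([3,13], based on [1]) *Let $I$ and $J$ be intervals of at most $L$ integers, let $f:I\to\mathbb R\cup\{-\infty\}$, let $w$ be a positive integer, and let $\pi(0),\dots,\pi(q)$ be a concave sequence with constant-time access. The values*

$$\max\{f(t-iw)+\pi(i): 0\le i\le q,\ t-iw\in I\}\qquad(t\in J),$$

*together with maximisers, can be computed in $O(L)$ time.*

Indeed, each residue class modulo $w$ that meets $J$ gives a $(\max,+)$-convolution of length $O(1+L/w)$ with a concave sequence, and this takes linear time [3, Lemma 3.2]. The total of the $i$ largest profits among items of equal weight is concave in $i$. After sorting, therefore, a whole weight class can be added to a dynamic programming table of length $L$ in $O(L)$ time.

## 3 On ECI separation

In this section, $v(C)=x(E(C))-|C|+1$ denotes the violation of the ECI of a cover $C$.

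### 3.1 An $O(n\log n+d^2W)$ exact algorithm for ECIs

Our first algorithm treats ECIs as Chvátal–Gomory cuts with multiplier $1/\theta$. Enumerating the multiplier is a known approach to such cuts [14], and computing with residues goes back to Gomory [9]. For $\theta\in\{w_1,\dots,w_d\}$ and $E\subseteq N$, define

$$z(\theta,E)=b+\sum_{j\in E}(\theta-a_j)^+,\qquad U(\theta,E)=x(E)-\lfloor z(\theta,E)/\theta\rfloor .$$

**Lemma 2** *If $C$ is a cover with largest weight $\theta$, then $U(\theta,E(C))\ge v(C)$. Conversely, if $U(\theta,E)>0$ and $q=\lfloor z(\theta,E)/\theta\rfloor$, then the $q+1$ lightest items of $E$ form a cover $C$ with $v(C)\ge U(\theta,E)$.*

*Proof* The first claim holds because $z(\theta,E(C))=b+\theta|C|-a(C)<\theta|C|$.

For the second, $|E|\ge x(E)>q$, so $C$ exists. It is a cover, since

$$a(C)\ge\theta(q+1)-\sum_{j\in E}(\theta-a_j)^+=\theta(q+1)-z(\theta,E)+b>b .$$

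Finally, $E\subseteq E(C)$ gives $v(C)\ge x(E)-q$. □

**Theorem 1** *For any $x\in[0,1]^n$, a most violated ECI, if any is violated, can be found in $O(n\log n+d^2W)$ time.*

*Proof* By Lemma 2, it suffices to maximise $U(\theta,\cdot)$ for each $\theta$. We have

$$U(\theta,E)=\sum_{j\in E}\Big(x_j-\frac{(\theta-a_j)^+}{\theta}\Big)-\frac b\theta+\frac{z(\theta,E)\bmod\theta}{\theta}.$$

We tabulate the largest value of the sum for each residue of $z(\theta,E)$. All items of weight at least $\theta$ may be put in $E$.

Taking the best $i$ items of a weight $w<\theta$ adds a concave amount $\pi(i)$ to the sum and shifts the residue by $i(\theta-w)$. The shift by $\theta-w$ splits the residues into cycles of length $\nu=\theta/\gcd(\theta,w)$. Let $i_0$ maximise $\pi$. We may assume that $|i-i_0|\le\nu$, since otherwise moving $i$ by $\nu$ towards $i_0$ keeps the residue and does not decrease $\pi$. Each cycle can thus be unrolled into an interval of $3\nu$ integers and updated by Lemma 1 in $O(\nu)$ time.

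Hence each pair $(\theta,w)$ costs $O(W)$ time, plus a binary search for $i_0$. The searches take $O(d^2\log n)$ time in total. This is $O(d^2W)$ if $\log n\le W$, and $O(\log^3n)$ otherwise. □

### 3.2 An $O(n\log n+W^2\log d)$ exact algorithm for feasible points

We next shorten the tables in the dynamic program of [12]. The shortened tables must serve all values of $\theta$ at once. Let $\theta_0$ be the smallest of $w_1,\dots,w_d$ that satisfies $\sum_{j\in N}(a_j-\theta_0)^+x_j\le W$. It exists, as $w_d$ qualifies.

**Proposition 1** *Let $x$ be feasible, and let $C$ be a cover with $v(C)>0$ and largest weight $\theta$. For every $k\geq 1$ with $w_k<\theta$,*

$$-W\le a(C\cap N_k)-m(N_k)\le\frac{W^2}{\max\{1,|w_k-\theta_0|\}}.\tag{1}$$

*Proof* Put $E=E(C)$. Since

$$a(C)-m(N)=\sum_{j\in C}a_j(1-x_j)-m(E\setminus C)-m(N\setminus E),$$

we have the identity

$$\big(a(C)-m(N)\big)+\sum_{j\in N}(a_j-\theta)^+x_j+\sum_{j\in C}(\theta-a_j)(1-x_j)+m(N\setminus E)=\theta\,(1-v(C)).$$

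The four terms on the left are non-negative, the first because $m(N)\le b<a(C)$. So each is less than $\theta\le W$. The second term shows that $\theta\ge\theta_0$.

Let $\Delta$ be the middle expression in (1). Then

$$\Delta=\sum_{j\in C\cap N_k}a_j(1-x_j)-m(N_k\setminus C).$$

As $N_k\setminus C\subseteq N\setminus E$, the fourth term gives $\Delta\ge-W$. The third gives $\sum_{j\in C\cap N_k}(1-x_j)\le W/(\theta-w_k)$, and so $\Delta\le W^2/(\theta-w_k)$. This proves (1) when $w_k\le\theta_0$.

Now let $w_k>\theta_0$. The cover has an item of weight $\theta$ outside $N_k$, so the first term gives $a(C\cap N_k)\le a(C)-\theta<m(N)$. Hence

$$\Delta<m(N\setminus N_k)\le W\,x(N\setminus N_k)\le \frac{W^2}{w_k-\theta_0},$$

where the last step uses the definition of $\theta_0$. □

If $x$ is feasible, let $I_k$ be the set of integers in $[0,b]$ that (1) allows as values of $a(C\cap N_k)$. Otherwise let $I_k=\{0,\dots,b\}$. Define

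$$f_i(t)=\max\{x(A)-|A| : A\subseteq N_i,\ a(A)=t,\ a(A\cap N_k)\in I_k\ (1\le k\le i)\}.$$

The algorithm is:

1. Starting from $f_0(0)=0$, compute $f_1,\dots,f_{d-1}$ by Lemma 1.
2. For each $i\ge1$ and each $t$ with $f_{i-1}(t)$ finite, put $q=\lfloor(b-t)/w_i\rfloor+1$. If there are at least $q$ items of weight $w_i$, record the value $f_{i-1}(t)+x(N\setminus N_{i-1})-q+1$.
3. If the largest recorded value is positive, output the ECI of the cover formed by the corresponding set $A$ and $q$ items of weight $w_i$.

**Theorem 2** *For any $x\in[0,1]^n$, this algorithm finds a most violated ECI, if any is violated, in $O(n\log n+db)$ time. If $x$ is feasible, its running time is also $O(n\log n+W^2\log d)$.*

*Proof* Every recorded value is the violation of an ECI. If $C\setminus\{j\}$ is still a cover, its extension contains $E(C)\setminus\{j\}$, so its violation is at least $v(C)$. Thus, if any ECI is violated, a most violated one comes from a minimal cover $C$.

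Let $w_i$ be the largest weight in $C$, and put $A=C\cap N_{i-1}$ and $t=a(A)$. By minimality, $t\le b$ and $|C\setminus A|=q$. By Proposition 1 in the feasible case, and trivially otherwise, $A$ is allowed in the definition of $f_{i-1}(t)$. So a value of at least $v(C)$ is recorded.

After sorting, the time is $O(n+\sum_k|I_k|)$, and $|I_k|\le b+1$. For feasible $x$, the $w_k$ being distinct integers, we also have

$$\sum_k|I_k|\le d(W+1)+W^2\Big(1+2\sum_{k=1}^d\frac1k\Big)=O(W^2\log d).\qquad\square$$

The $O(db)$ bound merely combines [12] with Lemma 1. The new ingredient is Proposition 1.

### 3.3 A reduction from the knapsack problem

Del Pia et al. [7] use a heavy extra item to force $E(C)=C$. A lighter, fractional version of that item gives the following.

**Proposition 2** *The decision version of the 0-1 knapsack problem with capacity $t$ reduces in linear time to ECI separation at a feasible point, with one more item and $W=2t+2$.*

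*Proof* Let the weights be at most $t$ and sum to more than $t$. Let the profits $p_j>0$ sum to $\Pi$. We ask whether some set of weight at most $t$ has profit above $K$, where $0\le K<\Pi$.

Put $x_j=1-p_j/(2\Pi)$. Add an item $0$ with $a_0=2t+2$ and $x_0=(\Pi-K)/(2\Pi)$, and let $b$ be the new total weight minus $t+1$. The point is feasible because $a_0(1-x_0)\ge t+1$.

The covers are the complements of the sets $A$ with $a(A)\le t$. Each contains item $0$, and so equals its own extension. Its violation is $(\sum_{j\in A}p_j-K)/(2\Pi)$. □

The exponent $3/2$ that we obtain below for WIs therefore cannot be reached for ECIs without also reaching it for the knapsack problem in terms of its capacity.

## 4 On WI separation

In this section, $v(P)$ denotes the violation of the WI of a pack $P$. We first study a pack that maximises it, and then present two algorithms.

### 4.1 The structure of a most violated WI

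With $r=b-a(P)$, we have

$$v(P)=\sum_{j\notin P}(a_j-r)^+x_j-\sum_{j\in P}a_j(1-x_j)\tag{2}$$

and, after substituting the slack (cf. [15]),

$$v(P)=r-s-\sum_{j\notin P}\min\{a_j,r\}\,x_j.\tag{3}$$

For a partition $(P,S,T)$ of $N$ in which $P$ is a pack, define

$$V(P,S,T)=\big(b-a(P)\big)\big(1-x(S)\big)-m(T)-s .$$

By (3), $V(P,S,T)\le v(P)$, with equality when $S=\{j\notin P:a_j>r\}$. So maximising $v$ is equivalent to maximising $V$.

For the rest of the section, fix a pack $P$ that maximises $v$ and, subject to this, has the most items. Let $r$ be its residual capacity, and put

$$S=\{j\notin P:a_j>r\},\qquad T=N\setminus(P\cup S),\qquad\lambda=1-x(S).$$

Thus $v(P)=r\lambda-m(T)-s$.

**Lemma 3** *For all $P'\subseteq P$ and $S'\subseteq S$,*

$$\lambda\,a(P')+r\,x(S')+a(P')\,x(S')\le m(P')+m(S').\tag{4}$$

*Moreover, $x_j\ge\lambda$ for all $j\in P$, and $T=\{j\in N: a_j\le r,\ x_j<\lambda\}$.*

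*Proof* Moving $P'\cup S'$ into $T$ changes $V$ by

$$(r+a(P'))(\lambda+x(S'))-r\lambda-m(P')-m(S').$$

This cannot be positive, which is (4). Taking $P'=\{j\}$ and $S'=\emptyset$ gives $x_j\ge\lambda$.

If $j\in T$, then $a_j\le r$, so $P\cup\{j\}$ is a pack. Moving $j$ into $P$ changes $V$ by $a_j(x_j-\lambda)$, which must be negative by the choice of $P$. Conversely, an item with $a_j\le r$ and $x_j<\lambda$ lies in neither $S$ nor $P$. □

Let $G=\{j:x_j\ge1/2\}$ if $x$ is feasible, and $G=\emptyset$ otherwise.

**Lemma 4** *If $x$ is feasible and $v(P)>0$, then*

$$0<r<W,\qquad\lambda>0,\qquad m(T)+s<r\lambda,\qquad a(G\setminus P)<2W,\qquad a(P\setminus G)<2W.$$

*Proof* We have $r\lambda>m(T)+s\ge0$ and $r\ge0$, so $r$ and $\lambda$ are positive. By (2), some weight exceeds $r$, so $r<W$.

It follows that $\min\{a_j,r\}\ge ra_j/W$ for all $j$, and (3) gives $m(N\setminus P)<W$. Then (2) gives $\sum_{j\in P}a_j(1-x_j)<W$. The last two claims follow, as $x_j\ge1/2$ on $G$ and $1-x_j>1/2$ outside $G$. □

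### 4.2 An exact algorithm for WIs based on thresholds

Let $L=2W$ if $x$ is feasible, and $L=b$ otherwise. In either case, $v(P)>0$ implies

$$a(P\setminus G)\le L,\qquad a(G\setminus P)\le L.\tag{5}$$

Put $H_i=N\setminus N_i$. Let $g_i(t)$ be the maximum of $1-x(H_i\setminus A)$ over the sets $A\subseteq H_i$ that satisfy $a(A)=t$ and

$$|a(A\cap H_k)-a(G\cap H_k)|\le L\qquad(i\le k\le d).$$

The algorithm is:

1. Starting from $g_d(0)=1$, compute $g_{d-1},\dots,g_0$ by Lemma 1.
2. For $i=d,\dots,0$, and for each $t$ with $g_i(t)$ finite, in increasing order, put
$$\mu=\max_{t'\le t}g_i(t'),\qquad B=\{j\in N_i:x_j\ge\mu\},\qquad\rho=b-t-a(B).$$
If $\rho\ge0$ and $B$ differs from $G\cap N_i$ in at most $L$ items, record the value $\rho\,g_i(t)-m(N_i\setminus B)-s$.
3. If the largest recorded value is positive, output the WI of the corresponding pack $A\cup B$.

**Theorem 3** *For any $x\in[0,1]^n$, this algorithm finds a most violated WI, if any is violated, in $O(n\log n+db)$ time. If $x$ is feasible, it runs in $O(n\log n+dW)$ time.*

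*Proof* Each recorded value equals $V(A\cup B,H_i\setminus A,N_i\setminus B)$, and so is at most $v(A\cup B)$.

Suppose that $v(P)>0$. Let $i$ be the largest index with $w_i\le r$, and let $t=a(P\cap H_i)$. By (5), the set $P\cap H_i$ is allowed in the definition of $g_i(t)$. Hence $g_i(t)\ge\lambda$.

We claim that $B=P\cap N_i$ for this pair $(i,t)$. If $r=0$, both sets are empty, so let $r>0$. For $t'\le t$ with $g_i(t')$ finite, replace $P\cap H_i$ by a set attaining $g_i(t')$, keeping $T$ fixed. This gives a pack, so the maximality of $v(P)$ implies

$$(r+t-t')\,g_i(t')\le r\lambda .$$

Thus $\lambda\le\mu\le\max\{\lambda,0\}$. As $x\ge0$, we get $B=\{j\in N_i:x_j\ge\lambda\}$, which is $P\cap N_i$ by Lemma 3.

It follows that $\rho=r$. The sets $B$ and $G\cap N_i$ are nested, so by (5) they differ in at most $L$ items. A value of at least $v(P)$ is therefore recorded.

Step 1 takes $O(dL)$ time after sorting. For step 2, keep $N_i$ as a doubly linked list in non-increasing order of $x_j$, with a pointer to the end of its initial segment $G\cap N_i$. Maintain the totals $a(\cdot)$ and $m(\cdot)$ of $N_i$ and $G\cap N_i$. As $i$ decreases, the deletions take $O(n)$ time in all.

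For each $i$, only the at most $2L+1$ initial segments ending near the pointer can be used as $B$. Their totals are found in $O(L)$ time by walking from the pointer. Since $\mu$ is non-decreasing in $t$, one pass over these segments handles all $t$. So step 2 takes $O(n+dL)$ time. Finally, $L\le2b$ in both cases. □

### 4.3 Computing a lower envelope

When $d$ is of order $W$, the bound in Theorem 3 is quadratic. To go below this, we must optimise both thresholds defining $T$ for many table entries at once. The next proposition does this. In it, a *grid point* is a multiple of $1/M$.

**Proposition 3** *Let $M\geq1$ be a power of two. Let $0\le\alpha_0<\dots<\alpha_p\le1$ be grid points, and let $c_0,\dots,c_p\in[0,8]$ be such that the slopes $\xi_i=(c_i-c_{i-1})/(\alpha_i-\alpha_{i-1})$ satisfy $1\le\xi_1\le\dots\le\xi_p\le2$. Let $h$ be the minimum of finitely many functions $z\mapsto\beta z+\gamma$ with $\gamma\in[0,8]$, and let its values at the grid points of $[1,6]$ be given. Then*

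$$\varphi(u)=\min_{0\le i\le p}\frac{c_i+h(u+\alpha_i)}{u+\alpha_i}$$

*can be computed, with a minimiser, for all grid points $u\in[1,5]$ in $O(M^{3/2}\sqrt{\log M})$ time.*

*Proof* We find conditions that a minimiser must satisfy, use them to prune a bisection scheme, and count the indices that survive.

*Conditions on a minimiser.* On $[1,5]$, $\varphi$ is the minimum of the functions $\beta+(c_i+\gamma)/(u+\alpha_i)$. Each has first derivative in $[-16,0]$ and second derivative at most $32$. Hence $\psi(u)=\varphi(u)-16u^2$ is a minimum of concave functions, and is concave.

Suppose that $(i,\beta,\gamma)$ attains the minimum at $u$. Put

$$y=\frac{c_i+\gamma}{u+\alpha_i},\qquad\sigma=\frac{y}{u+\alpha_i}.$$

The concave function of this triple touches $\psi$ from above at $u$. Its derivative there, $-\sigma-32u\in[-176,0]$, is therefore a supergradient of $\psi$ at $u$.

If $0<i<p$, we also have

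$$\xi_i\le\sigma(u+\alpha_i)\le\xi_{i+1}.\tag{6}$$

To see this, let $y_\pm=(c_{i\pm1}+\gamma)/(u+\alpha_{i\pm1})$, so that $y_\pm\ge y$. The number $y_+$ is a proper convex combination of $y$ and $\xi_{i+1}$, whence $\xi_{i+1}\ge y$. Likewise, $y$ is a proper convex combination of $y_-$ and $\xi_i$, whence $\xi_i\le y$.

*The algorithm.* Compute $\varphi(1)$ and $\varphi(5)$ directly, and then run rounds $\delta=4,2,\dots,2/M$. At the start of round $\delta$, the function $\psi$ is known at the endpoints of the *cells*

$$J_k=[1+k\delta,\ 1+(k+1)\delta]\qquad(0\le k<4/\delta).$$

Let $\tau_k$ be the slope of the chord of $\psi$ over $J_k$, and set $\tau_{-1}=0$ and $\tau_{4/\delta}=-176$. The $\tau_k$ are non-increasing. Define the parallelogram

$$Q_k=\{(u,\sigma):u\in J_k,\ \tau_{k+1}\le-\sigma-32u\le\tau_{k-1}\}.$$

Call $i$ *eligible* for $J_k$ if $i\in\{0,p\}$, or if (6) holds for some $(u,\sigma)\in Q_k$. This can be tested in constant time: the range of $\sigma(u+\alpha_i)$ on $Q_k$ is an interval whose endpoints are extreme values of quadratics on $J_k$.

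By concavity and the conditions above, an index that is a minimiser anywhere in $J_k$ is eligible for $J_k$. Each cell forms its list by taking the eligible indices from its parent's list, the first cell starting from all indices. By induction, the list contains all minimisers for the cell. We scan it to evaluate $\varphi$ at the midpoint. The total time is $O(M)$ plus a constant times the number of eligible pairs $(i,J_k)$ over all rounds.

*Counting eligible pairs.* We use the standard Cauchy–Schwarz argument for approximate incidences of points and lines (cf. Córdoba [6]). Fix $\delta$ and put

$$\Gamma=\bigcup_{0<i<p}\{\alpha_i\}\times[\xi_i,\xi_{i+1}],\qquad Q=\bigcup_kQ_k .$$

Tile the plane by squares of side $\delta$. A *$\Gamma$-square* is one that meets $\Gamma$, and a *$Q$-square* is one that meets $Q$. We need the following fact:

$$\text{a disc of radius }\eta\ge\delta\text{ meets }O(\eta/\delta)\text{ squares of each kind.}\tag{7}$$

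For $\Gamma$, this holds because $\Gamma$ is a chain in the coordinatewise order. The fixed invertible map $(u,\sigma)\mapsto(u,\sigma+32u)$ takes $Q$ to a set within distance $\delta$ of the chain

$$\bigcup_{k=0}^{4/\delta}\{1+k\delta\}\times[-\tau_{k-1},-\tau_k],$$

so (7) holds for $Q$ as well. Both sets lie in a disc of constant radius. Hence there are $O(1/\delta)$ squares of each kind.

Call a $\Gamma$-square and a $Q$-square *incident* if they contain points $(\alpha,y)\in\Gamma$ and $(u,\sigma)\in Q$, respectively, with $y=\sigma(u+\alpha)$. This equation forces $\sigma\in[1/6,2]$.

Take two distinct $\Gamma$-squares with centres $(\alpha,y)$ and $(\alpha',y')$ at distance $\eta$. We claim that $O(1/\eta)$ $Q$-squares are incident with both. This is clear if $\eta=O(\delta)$, so let $\eta/\delta$ exceed a sufficiently large constant. Each such $Q$-square contains a point $(u,\sigma)\in[1,5]\times[1/6,2]$ with

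$$y=\sigma(u+\alpha)+O(\delta),\qquad y'=\sigma(u+\alpha')+O(\delta).$$

Subtracting gives $y-y'=\sigma(\alpha-\alpha')+O(\delta)$. Therefore $|\alpha-\alpha'|=\Omega(\eta)$, and

$$\sigma=\frac{y-y'}{\alpha-\alpha'}+O(\delta/\eta),\qquad u=\frac y\sigma-\alpha+O(\delta).$$

As $\sigma\ge1/6$, all these points lie in one disc of radius $O(\delta/\eta)$. The claim now follows from (7).

Next count the triples formed by a $Q$-square and two $\Gamma$-squares incident with it. Fix the first $\Gamma$-square. The triples in which the second equals the first number $O(1/\delta)$. By (7) and the claim, those in which the second is at distance between $\eta$ and $2\eta$ number $O(\eta/\delta)\cdot O(1/\eta)=O(1/\delta)$. Summing over $O(\log M)$ dyadic distances, and then over the first square, gives $O(\delta^{-2}\log M)$ triples. By Cauchy–Schwarz over the $O(1/\delta)$ $Q$-squares, there are $O(\delta^{-3/2}\sqrt{\log M})$ incidences.

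Every eligible pair with $0<i<p$ yields an incidence. An incidence arises in this way from $O(1)$ cells, and from $O(\delta M)$ indices because the $\alpha_i$ are distinct grid points. So round $\delta$ has $O(M\delta^{-1/2}\sqrt{\log M})$ eligible pairs, including those with $i\in\{0,p\}$. Summing over the rounds proves the proposition. □

### 4.4 A subquadratic exact algorithm for WIs at feasible points

In this subsection, $x$ is feasible. We first show that the items of $P\setminus G$ draw their weights from a short list that can be computed in advance.

Split the items with $0<x_j<1/2$ into the *levels* $\{j:2^{-k-1}\le x_j<2^{-k}\}$, for $k\ge1$. From each level take the $\lceil6\sqrt W\rceil$ smallest distinct weights, or all of them if there are fewer. Let $\mathcal W$ be the set of weights taken. At most $\ell$ levels are non-empty, so $|\mathcal W|=O(\ell\sqrt W)$.

**Lemma 5** *If $v(P)>0$, then $a_j\in\mathcal W$ for every $j\in P\setminus G$.*

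*Proof* Since $x_j\ge\lambda>0$, item $j$ lies in a level. Let $A$ be the set of strictly lighter items in that level. Every $i\in A$ has $x_i>x_j/2\ge\lambda/2$. We consider three parts of $A$.

- As $A\cap P\subseteq P\setminus G$, Lemma 4 gives $a(A\cap P)<2W$.
- As $m(T)<r\lambda<W\lambda$, we have $a(A\cap T)<2W$.
- Inequality (4), with $P'=\{j\}$ and $S'=A\cap S$, gives $\sum_{i\in A\cap S}(a_j-a_i)x_i\le a_jx_j$. Hence $\sum_{i\in A\cap S}(a_j-a_i)\le2W$.

A set of distinct positive integers with sum at most $2W$ has fewer than $2\sqrt W$ members. So each part has fewer than $2\sqrt W$ distinct weights, and $A$ has fewer than $6\sqrt W$. □

**Definition 1** Let $F\subseteq N$, and let $t$ be an integer with $-W\le t-a(G\cap F)\le2W$. Then $f_F(t)$ is the minimum of $x(F\setminus A)$ over the sets $A\subseteq F$ such that $a(A)=t$, at most one item of $G\cap F$ is missing from $A$, and all weights in $A\setminus G$ belong to $\mathcal W$. If no such set exists, or if $t$ is out of range, then $f_F(t)=+\infty$.

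Given the sorted items, this table takes $O(n+\ell W^{3/2})$ time to compute. One initialises it with the ways of omitting at most one item from $G\cap F$. One then uses Lemma 1 to add the items of $F\setminus G$ of each weight in $\mathcal W$.

Suppose that $v(P)>0$ and $x(T\cap F)=0$. Then $(G\cap F)\setminus P\subseteq S$. This set has at most one item, because $x(S)<1$. By Lemmas 4 and 5, the set $P\cap F$ is allowed in Definition 1, and so

$$f_F(a(P\cap F))\le x(S\cap F).\tag{8}$$

To locate $T$, we guess $r$ and $\lambda$ to within a factor of two. Given $R$ and $\Lambda$, partition $N$ into

$$X=\{j:a_j\le R,\ x_j\ge\Lambda\},\qquad Y=\{j:x_j<\Lambda\},\qquad Z=\{j:a_j>R,\ x_j\ge\Lambda\},$$

and let $B=\{j\in Z:a_j<2R,\ x_j<2\Lambda\}$. A *candidate* is a subset of the four lightest items of $B$, or a subset of the four items of $B$ with smallest $x_j$. Ties are broken arbitrarily, and all of $B$ is used if $|B|<4$. There are at most $32$ candidates.

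**Lemma 6** *If $v(P)>0$, $R\le r<2R$ and $\Lambda\le\lambda<2\Lambda$, then $T\cap Z$ is a candidate.*

*Proof* Put $B_1=\{j\in B:a_j\le r\}$ and $B_2=\{j\in B:x_j<\lambda\}$. These are initial segments of $B$ in the two orders, and $T\cap Z=B_1\cap B_2$ by Lemma 3. It suffices to show that one of them has at most four items.

Every $j\in Z$ has $a_jx_j>R\Lambda$, while $m(T)<r\lambda<4R\Lambda$. So $|T\cap Z|\le3$. If both $B_1$ and $B_2$ had five or more items, we could choose two-element sets $P'\subseteq B_1\setminus T\subseteq P$ and $S'\subseteq B_2\setminus T\subseteq S$. Since $m(P')\le2\Lambda\,a(P')$ and $m(S')\le2R\,x(S')$, inequality (4) would give

$$1\le\frac{\Lambda}{x(S')}+\frac R{a(P')} .$$

This is impossible, as $x(S')\ge2\Lambda$ and $a(P')>2R$. □

Fix $R$, $\Lambda$ and a candidate $T'$, and put $F=Z\setminus T'$. List the items of $X$ with $x_j<2\Lambda$ in non-decreasing order of $x_j$, and let $X_i$ consist of the first $i$ of them, for $i\geq0$. For these $i$, and for $k=0,\dots,d$, define

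$$\alpha_i=a(X_i),\qquad c_i=s+m(T')+m(X_i),\qquad\beta_k=x(Y\setminus N_k),\qquad\gamma_k=m(Y\cap N_k).$$

Retain only the $i$ with $c_i\le4R\Lambda$ and the $k$ with $\gamma_k\le4R\Lambda$. Every retained $i$ has $\alpha_i\le4R$, and $k=0$ is always retained.

Let $h(\rho)$ be the minimum of $\beta_k\rho+\gamma_k$ over the retained $k$. For $\rho>0$, it is attained by the largest retained $k$ with $w_k\le\rho$. So $h(1),\dots,h(3R)$ can be found in $O(n+R)$ time.

For an integer $u$ and a retained $i$, say that $(u,i)$ *succeeds* if $u+\alpha_i>0$ and

$$f_F\big(b-a(X)-u\big)+\frac{c_i+h(u+\alpha_i)}{u+\alpha_i}<1.\tag{9}$$

**Lemma 7** *A successful pair yields a violated WI. Conversely, if the hypotheses of Lemma 6 hold and $T'=T\cap Z$, then some pair with $u+\alpha_i=r$ succeeds.*

*Proof* Let $A$ attain the value of $f_F$ in (9), and let $k$ attain the value of $h$. Consider the partition

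$$\big(A\cup(X\setminus X_i),\quad(F\setminus A)\cup(Y\setminus N_k),\quad T'\cup X_i\cup(Y\cap N_k)\big).$$

Its first part has residual capacity $\rho=u+\alpha_i>0$, and so is a pack. Its value under $V$ is $\rho\,(1-x(F\setminus A))-c_i-h(\rho)$, which is positive by (9).

For the converse, note that $S\cap X=\emptyset$. By Lemma 3, $P\cap Y=\emptyset$, and there are $i$ and $k$ with $T\cap X=X_i$ and $T\cap Y=Y\cap N_k$. Then

$$c_i+\gamma_k=s+m(T)<r\lambda<4R\Lambda,$$

so both indices are retained. For $u=r-\alpha_i$ we have $b-a(X)-u=a(P\cap F)$. Also $\beta_k=x(S\cap Y)$. By (8), the left-hand side of (9) is at most

$$x(S\cap F)+x(S\cap Y)+\frac{s+m(T)}r<x(S)+\lambda=1.\qquad\square$$

The complete algorithm is:

1. Sort the items, and compute $\mathcal W$ and $f_N$.
2. If some $t<b$ satisfies $(b-t)(1-f_N(t))>s$, output the WI of a set attaining $f_N(t)$, and stop.
3. For all powers of two $R\in[1,W]$ and $\Lambda\in(x_{\min}/2,1]$, and all candidates $T'$, compute $f_F$ and $h$. Search for a successful pair, in such a way that one is found whenever there is one with $R\le u+\alpha_i<2R$.
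4. If a successful pair was found, output its WI. Otherwise report that no WI is violated.

**Theorem 4** *If $x\in[0,1]^n$ satisfies $a^Tx\le b$, then WIs can be separated exactly in*

$$O\big(n\log n+(\ell n+\ell^2W^{3/2})\log W\big)$$

*time, where $\ell=1+\lceil\log_2(1/x_{\min})\rceil$.*

*Proof* A set $A$ output in step 2 is a pack with $V(A,N\setminus A,\emptyset)>0$. Together with Lemma 7, this shows that every inequality output is violated.

Suppose that $v(P)>0$. If $\lambda\le x_{\min}$, then $x(T)=0$ by Lemma 3. So (8) holds with $F=N$, and $t=a(P)$ passes the test in step 2. If $\lambda>x_{\min}$, then some pair $(R,\Lambda)$ in step 3 satisfies the hypotheses of Lemma 6. By Lemmas 6 and 7, a successful pair is found.

It remains to implement the search in step 3. If $R=1$, there are at most five pairs to test. Otherwise put $M=R/2$. For each $e=0,\dots,7$, consider the retained indices with $eM\le\alpha_i\le(e+1)M$, ignoring empty groups. These groups cover all retained indices. Within group $e$, the condition $R\le u+\alpha_i<2R$ implies that $(u+eM)/M\in[1,5]$.

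Apply Proposition 3 to the numbers $(\alpha_i-eM)/M$ and $c_i/(M\Lambda)$ of the group, and to the function $z\mapsto h(Mz)/(M\Lambda)$. Its hypotheses hold, because $4R\Lambda=8M\Lambda$ and the slopes are the sorted values $x_j/\Lambda\in[1,2)$. At the grid point $(u+eM)/M$, it returns an index of the group that minimises the second term of (9). The first term does not depend on $i$, so one test for each $u$ suffices.

Each triple $(R,\Lambda,T')$ thus costs $O(n+\ell W^{3/2}+R^{3/2}\sqrt{\log R})$ time, the sorted lists being extracted from those of step 1. There are $O(\ell)$ triples for each of the $O(\log W)$ values of $R$. The last term sums geometrically over $R$, and the stated bound follows. □

## 5 Concluding remarks

At points that satisfy the knapsack constraint, both families can be separated exactly in time independent of the capacity. For WIs, the exchange inequality (4) restricts a best pack so strongly that the exponent of $W$ falls to $3/2$ when $\ell$ is polylogarithmic. This is below the exponents quoted in Subsect. 2.3 for a single general knapsack problem.

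Several questions remain. For ECIs, we do not know whether a subquadratic dependence on $W$ is possible, and our bounds do not improve on $O(nb)$ when $d=\Theta(n)$ and $n\le\sqrt W$. For WIs, it would be interesting to remove the dependence on $\ell$ from Theorem 4, or to lower its exponent. Finally, we have not tested the algorithms computationally. Those of Theorems 2 and 3 are the natural ones to try, since they are modest changes to the dynamic programs of [12].
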